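\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\del}{\partial}
\newcommand{\G}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{\LARGE A short proof of the power-law escape rate of SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) on the mean-square loss can be modeled by a diffusion whose noise is proportional to the loss.
Mori, Ziyin, Liu, and Ueda stated that this diffusion leaves a local minimum $\theta^*$ through a saddle $\theta^s$ at a rate given by a power of $L(\theta^s)/L(\theta^*)$, with an exponent that involves the number $n$ of Hessian outliers.
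We prove their formula, prefactor included, by applying the Cauchy--Schwarz inequality along the curves of a tube whose width is proportional to $\sqrt{L}$.
The dependence on $n$ is the Jacobian of this tube.
The proof covers every $n$, but it needs the outliers to be equal.
This condition is equivalent to the vanishing of the stationary current, which the original derivation uses and the original statement omits.
An explicit example shows that the statement is false without it.
\end{abstract}

\section{Introduction}

Deep networks are trained by SGD, and the noise of this algorithm is thought to influence which minimum of the loss is found~\citep{Keskar2017,Jastrzebski2017}.
How long does SGD stay near a given minimum?
For a particle in a heat bath, the corresponding question is answered by the Eyring--Kramers law, in which the escape rate decays exponentially with the barrier height~\citep{Eyring1935,Kramers1940}.

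Mori et al.~\citep{Mori2022} argued that SGD behaves differently, because its noise grows with the loss $L$.
Their main result~\citep[Theorem 4.7]{Mori2022} states that the escape rate is asymptotic to
\begin{equation}
\kappa_0:=\frac{\sqrt{h_e^*|h_e^s|}}{2\pi}\left[\frac{L(\theta^s)}{L(\theta^*)}\right]^{-\left(\frac{B}{\eta h_e^*}+1-\frac{n}{2}\right)}
\label{eq:kappa0}
\end{equation}
when the ratio of the learning rate $\eta$ to the batch size $B$ tends to zero.
Here $h_e^*$ and $h_e^s$ are the curvatures in the escape direction at the minimum and at the saddle, and $n$ counts the nonzero Hessian eigenvalues (outliers) at the minimum.
Their derivation makes a random time change, approximates the new clock by a constant multiple of the old one, and posits the form of the density and of the current near the escape path.

In this paper, we obtain Eq.~(\ref{eq:kappa0}) without these steps.
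We rescale the coordinates transverse to the escape path by the square root of the loss on the path.
The loss then factorizes near the path, and the problem becomes one-dimensional.

We do not prove the theorem of \citep{Mori2022} in the full generality of its wording, because in that generality it is false.
We prove it whenever the current-free stationary distribution used in its derivation exists.

\textbf{Main contributions}:
\begin{itemize}
\item We give a short rigorous proof of Eq.~(\ref{eq:kappa0}) for any number of equal outliers (Theorem~\ref{theo:main}).
The whole proof is Appendix~\ref{sec:proof}.
Its tools are Rayleigh's principle, the Cauchy--Schwarz inequality, and Laplace's method.
\item We show that a current-free distribution exists exactly when the outliers are equal (Proposition~\ref{prop:current}).
\item For unequal outliers, we show that the leading term of the exponent remains correct when $h_e^*$ is the largest outlier.
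The full formula can nevertheless be too large by an arbitrarily large factor (Proposition~\ref{prop:unequal}).
\end{itemize}

\textbf{Related works}:
Escape rates for other noise models of SGD were derived by Kramers' method in \citep{Xie2021,Meng2020}, and on the logarithmic scale by large deviations in \citep{Ibayashi2021}.
The stationary density for isotropic loss-proportional noise, which is a power of the loss, appears in \citep{Mori2022,Wojtowytsch2021}.

For equal outliers, Eq.~(\ref{eq:kappa0}) is the Eyring--Kramers law for the potential $\log L$, up to a change of clock.
The existing proofs of that law treat more general landscapes than ours, and each needs a separate analysis inside the well.
Potential theory combines capacity bounds with elliptic regularity estimates~\citep{Bovier2004,Avelin2022,Wang2026}.
Spectral proofs first separate the small eigenvalues from the rest of the spectrum~\citep{Helffer2004,Brooks2026}.
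The closest argument to ours is that of Menz and Schlichting~\citep{Menz2014}, who transport a Gaussian of varying covariance through the saddle and combine this with local Poincar\'e inequalities.

Our tube is an explicit instance of their transport idea.
We also borrow the one-dimensional trial function and the line-by-line lower bound on the energy from \citep{Bovier2004}, and our one-dimensional inequality is an elementary weighted Hardy inequality~\citep{Muckenhoupt1972}.
What we add is that, for the landscapes of \citep{Mori2022}, this inequality alone bounds the rate sharply.
No capacity, regularity estimate, local Poincar\'e inequality, or bound on a second eigenvalue is needed.

Without detailed balance, the prefactor is known to depend on the whole escape path.
This was derived formally in \citep{Maier1993,Bouchet2016} and recently proved for a class of double wells by Nectoux~\citep{Nectoux2026}.
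Our counterexample is an instance of this effect, and we verify it directly.

\section{Background}

\subsection{Setup}

Let $L$ be a smooth positive loss with a local minimum $\theta^*$ and Hessian $H(\theta)$.
The \emph{valley} of $\theta^*$ is its basin of attraction under the gradient flow.
We denote the nonzero eigenvalues of $H(\theta^*)$ by $h_1^*,\dots,h_n^*$ and corresponding orthonormal eigenvectors by $v_1,\dots,v_n$.
As in \citep{Mori2022}, the motion is confined to the points $\theta=\theta^*+\sum_iz_iv_i$, and we regard $L$ as a function of $z\in\mathbb{R}^n$.

We write $z=(x,y)$, where $x=z_e$ is the escape coordinate and $y\in\mathbb{R}^{n-1}$.
The saddle $\theta^s$ is the point $(s,0)$ with $s>0$.
We abbreviate
\[
L_*=L(\theta^*),\qquad L_s=L(\theta^s),\qquad c=\frac{L_s}{L_*},\qquad \beta=\frac{B}{\eta h_e^*}.
\]
All asymptotics refer to $\beta\to\infty$ with $L$ fixed, and $\sim$ means that the ratio of the two sides tends to one.

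\subsection{Stochastic differential equation for SGD}

The model of \citep{Mori2022} is the It\^o equation
\begin{equation}
d\theta_t=-\nabla L(\theta_t)\,dt+\sqrt{\frac{2\eta L(\theta_t)}{B}H(\theta^*)}\,dW_t,
\label{eq:SDE}
\end{equation}
which we take as given.
Its generator $\G$, and the probability current $J$ of a density $p$, are
\begin{equation}
\G=-\nabla L\cdot\nabla+\frac{\eta L}{B}\sum_{i=1}^nh_i^*\del_i^2,
\qquad
J_i=-p\,\del_iL-\frac{\eta h_i^*}{B}\del_i(Lp).
\label{eq:current}
\end{equation}

\section{Dynamics of SGD}

\subsection{Quasi-stationary distribution}

Kill the process when it leaves a bounded convex open set $D$.
We use the following standard facts on uniformly elliptic diffusions~\citep{Berestycki1994,Champagnat2023}.
There are a unique probability density $p>0$ on $D$ and a unique number $\kappa>0$ such that
\begin{equation}
\nabla\cdot J=\kappa p\quad\text{in }D,\qquad p=0\quad\text{on }\del D.
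\label{eq:qsd}
\end{equation}
This $p$ is the quasi-stationary density, and the process started from it has mean exit time $1/\kappa$.

\subsection{Cost of an escape path}
\label{sec:action}

A most probable escape path (MPEP) is a path from $\theta^*$ to the boundary of the valley that minimizes the Freidlin--Wentzell action~\citep{Freidlin1998}.
If $h_e^*$ is the largest outlier, this action satisfies
\[
\frac{B}{\eta}\int\sum_i\frac{(\dot z_i+\del_iL)^2}{4h_i^*L}\,dt
\geq\beta\int\frac{|\dot z+\nabla L|^2}{4L}\,dt
\geq\beta\int\frac{d}{dt}\log L\,dt.
\]
The second inequality is an equality exactly when $\dot z=\nabla L$.
The first is an equality for such a path along the $x$-axis, and for every path if the outliers are equal.
Thus, if $\theta^s$ is the unique lowest exit and the gradient flow joins it to $\theta^*$ along the axis, that segment is the unique MPEP.
Conversely, for equal outliers an MPEP must use a lowest exit.

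\section{Escape rate from local minima}
\label{sec:main}

We first put the definition and the assumptions of \citep{Mori2022} in a precise form.
Appendix~\ref{sec:list} compares them with the original wording.

\begin{definition}[escape rate]
\label{def:rate}
Let $D$ be the box of Assumption~\ref{ass:MPEP} below.
The escape rate is the flux out of $D_0:=D\cap\{x<s\}$ divided by the probability of $D_0$, both taken in the quasi-stationary distribution.
Integrating Eq.~(\ref{eq:qsd}) over $D_0$ shows that this ratio is $\kappa$.
\end{definition}

\begin{assumption}[fixed Hessian eigenvectors]
\label{ass:subspace}
The loss separates on $D$ as
\[
L(x,y)=\ell(x)+V(y),\qquad V(0)=0.
\]
In particular, $\ell''(0)=h_e^*$, and $\nabla^2V(0)$ has the eigenvalues $h_i^*$ with $i\neq e$.
\end{assumption}

\begin{assumption}[single escape path]
\label{ass:MPEP}
We have $h_e^s:=\ell''(s)<0$.
The box is $D=(a,b)\times Y$, where $a<0<s<b$ and $Y$ is a bounded convex open neighborhood of $0$, and it has the following properties:
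\begin{itemize}
\item $\ell'>0$ on $(0,s)$, and $\ell'<0$ on $[a,0)\cup(s,b]$;
\item $V>0$ and $\nabla V\neq0$ on $\overline{Y}\setminus\{0\}$;
\item $L>L_s$ on the \emph{walls} $\{a\}\times\overline{Y}$ and $[a,b]\times\del Y$.
\end{itemize}
\end{assumption}

\begin{theorem}
\label{theo:main}
Consider Eq.~(\ref{eq:SDE}) under Assumptions~\ref{ass:subspace} and \ref{ass:MPEP}, with $h_1^*=\dots=h_n^*$.
Then, as $\eta/B\to+0$,
\[
\kappa\sim\frac{\sqrt{h_e^*|h_e^s|}}{2\pi}\left[\frac{L(\theta^s)}{L(\theta^*)}\right]^{-\left(\frac{B}{\eta h_e^*}+1-\frac{n}{2}\right)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

The proof explains the role of $n$.
Transverse fluctuations have a width proportional to $\sqrt{\ell(x)}$.
The tube that carries the escape therefore has a cross-section $c^{(n-1)/2}$ times larger at the saddle than at the minimum, and the one-dimensional rate is multiplied by this factor.

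The condition on the outliers is empty for $n=1$.
For $n\geq2$ it is missing from the statement in \citep{Mori2022}.
However, the derivation there finds the distribution in the valley by solving $J=0$, and this step already implies the condition.

\begin{proposition}
\label{prop:current}
Under Assumption~\ref{ass:subspace}, a positive density with $J=0$ exists near $\theta^*$ if and only if all outliers are equal.
\end{proposition}
\begin{proof}
By Eq.~(\ref{eq:current}), $J=0$ means that $\del_i\log(Lp)=-\frac{B}{\eta h_i^*}\del_i\log L$ for all $i$.
For equal outliers, $p\propto L^{-\beta-1}$ is a solution.
Conversely, equality of mixed derivatives gives $(1/h_e^*-1/h_i^*)\,\del_e\del_i\log L=0$ for $i\neq e$.
The function $\del_e\del_i\log L=-\ell'\,\del_iV/L^2$ does not vanish identically near $0$, so $h_i^*=h_e^*$.
\end{proof}

The next result shows what survives for unequal outliers, and that no other proof could simply drop the condition.

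\begin{proposition}
\label{prop:unequal}
\textup{(i)} Under Assumptions~\ref{ass:subspace} and \ref{ass:MPEP}, if $h_e^*$ is the largest outlier, then $\log\kappa\sim-\beta\log c$.

\textup{(ii)} Let
\begin{equation}
L=\Lambda+\frac{x^2}{2}-\frac{x^3}{3}+V(y),\qquad V(y)=\frac{3}{10}|y|^2,\qquad D=\left(-1,\tfrac54\right)\times\left\{V<\tfrac13\right\}.
\label{eq:example}
\end{equation}
There are constants $\Lambda$ and $C$, independent of $n$, such that
\[
\limsup_{\beta\to\infty}\frac{\kappa}{\kappa_0}\leq Cc^{-n/10},\qquad c=1+\frac{1}{6\Lambda}.
\]
Hence $\kappa\sim\kappa_0$ is false for every sufficiently large $n$.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:unequal}.
\end{proof}

The example meets the hypotheses stated in \citep{Mori2022}.
Its Hessian is diagonal everywhere, and its outliers are $1,\frac35,\dots,\frac35$.
Its valley is $\{x<1\}$, and its only saddle is $(1,0)$.
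By Section~\ref{sec:action}, the unique MPEP is the straight segment along the top eigenvector.

\section{Conclusion}

For equal outliers, the power-law escape rate of Mori et al.\ follows from a change of variables and a one-dimensional inequality.
For unequal outliers with escape along the sharpest direction, the leading exponent $B/(\eta h_e^*)$ is still correct, but the correction $1-n/2$ is not correct in general.
We have not determined the exact prefactor in that case.

\newpage
\appendix

\section{List of assumptions and their origins}
\label{sec:list}

The hypotheses of \citep{Mori2022} are worded informally.
We read them as follows, with their numbering.

\begin{itemize}
\item \emph{Escape rate and quasi-stationarity (4.2 and 4.3).}
Definition~\ref{def:rate} is their ratio of flux to probability.
As in their derivation, probability is absorbed beyond the saddle.
We use the exact quasi-stationary distribution and do not need to replace it by a stationary one.
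The asymptotic rate in Theorem~\ref{theo:main} is the same for every admissible box.

\item \emph{Outliers and fixed eigenvectors (4.5 and 4.6).}
These give the reduction to $\mathbb{R}^n$, and $\del_i\del_jL=0$ in the valley for $i\neq j$.
So $L$ is a sum of functions of one variable there, and the valley is a product of intervals.
We extend the separated form past the saddle, as their derivation does.
Appendix~\ref{sec:other} shows that this extension is only a convenience.

\item \emph{Escape path (4.4).}
By Section~\ref{sec:action}, dominance of one path means, for equal outliers, that $\theta^s$ is lower than every other exit.
To obtain the box of Assumption~\ref{ass:MPEP}, move the other ends of the intervals slightly inward, truncate the infinite ones, and take $b$ slightly larger than $s$.
\end{itemize}

\section{Proof of Theorem~\ref{theo:main}}
\label{sec:proof}

Write $h=h_e^*$ and $m=(n-1)/2$.
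The positive constants $C$ and $\delta$ depend only on $L$ and $D$, and may change from line to line.
For $n=1$ the variables $y$ and $u$ are absent.

Put $p=fL^{-\beta-1}$.
Then $J=-\beta^{-1}L^{-\beta}\nabla f$, and Eq.~(\ref{eq:qsd}) becomes the symmetric Dirichlet problem $-\nabla\cdot(L^{-\beta}\nabla f)=\beta\kappa L^{-\beta-1}f$.
A positive eigenfunction belongs to the lowest eigenvalue, so Rayleigh's principle gives
\begin{equation}
\frac{1}{\beta\kappa}=\sup_{0\neq f\in H_0^1(D)}\frac{M(f)}{E(f)},\qquad
M(f)=\int_Df^2L^{-\beta-1},\quad E(f)=\int_D|\nabla f|^2L^{-\beta}.
\label{eq:Rayleigh}
\end{equation}

\textbf{One dimension}:
If $g(b)=0$ and $w>0$, the Cauchy--Schwarz inequality gives $g(x)^2\leq\int_x^bw^{-1}\cdot\int_a^b(g')^2w$.
Hence
\begin{equation}
\int_a^bg^2\,\frac{w}{\ell}\leq T[w]\int_a^b(g')^2w,\qquad
T[w]:=\iint_{a<x<x'<b}\frac{w(x)}{\ell(x)\,w(x')}\,dx\,dx'.
\label{eq:Hardy}
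\end{equation}
Since $\ell$ increases only on $[0,s]$, the ratio $\ell(x')/\ell(x)$ with $x\leq x'$ is maximal only at $(x,x')=(0,s)$.
Laplace's method at this point gives
\begin{equation}
T:=T[\ell^{m-\beta}]\sim\frac{c^{\beta-m}}{L_*}\sqrt{\frac{2\pi L_*}{\beta h}}\sqrt{\frac{2\pi L_s}{\beta|h_e^s|}}=\frac{1}{\beta\kappa_0}.
\label{eq:Laplace}
\end{equation}
It remains to show that the supremum in Eq.~(\ref{eq:Rayleigh}) is asymptotic to $T$.

\textbf{The tube}:
Substitute $y=\sqrt{\ell(x)}\,u$, and let $\Omega$ be the tube $|u|<\beta^{-2/5}$, which lies in $D$ for large $\beta$.
In $\Omega$, Taylor's formula gives $L=\ell(x)[1+h|u|^2/2+O(\beta^{-6/5})]$.
Therefore, uniformly in $\Omega$,
\begin{equation}
L^{-\beta}\,dx\,dy=(1+o(1))\,\ell(x)^{m-\beta}\,dx\;e^{-\beta h|u|^2/2}\,du.
\label{eq:tube}
\end{equation}
Outside $\Omega$ we have $V(y)\geq\delta\beta^{-4/5}$.

\textbf{Upper bound on the supremum}:
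By density, we may take $f\in C_c^\infty(D)$.
In the tube, $g(x)=f(x,\sqrt{\ell(x)}\,u)$ satisfies $|g'|\leq(1+o(1))|\nabla f|$.
Apply Eq.~(\ref{eq:Hardy}) to $g$ with $w=\ell^{m-\beta}$, and integrate against $e^{-\beta h|u|^2/2}du$.
By Eq.~(\ref{eq:tube}) and $L\geq\ell$, the tube contributes at most $(1+o(1))TE(f)$ to $M(f)$.

If $V(y)\geq\delta\beta^{-4/5}$, apply Eq.~(\ref{eq:Hardy}) to $g=f(\cdot,y)$ with $w=L(\cdot,y)^{-\beta}$.
Since $L(\cdot,y)$ also increases only on $[0,s]$,
\[
T[w]\leq C\left(\frac{L_s+V(y)}{L_*+V(y)}\right)^{\beta}\leq Cc^{\beta}e^{-\delta\beta^{1/5}}=o(T).
\]
Integrating over these $y$ shows that $D\setminus\Omega$ contributes $o(T)E(f)$.
Thus $M(f)\leq(1+o(1))TE(f)$, uniformly in $f$.

\textbf{Lower bound on the supremum}:
Take $f=\chi g$, where $g(x)=\int_{\max(x,0)}^b\ell^{\beta-m}$, and $\chi$ is a fixed smooth cutoff with values in $[0,1]$ that vanishes on the walls and equals $1$ where $L\leq L_s+\delta$.
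Put $R=g(0)\leq CL_s^\beta$ and $\gamma=(2\pi/\beta h)^m$.
Equation~(\ref{eq:tube}) and the bound on $V$ outside $\Omega$ give $\int_YL^{-\beta}dy\sim\gamma\,\ell^{m-\beta}$, uniformly in $x$.
Hence
\[
\int_D(g')^2L^{-\beta}\sim\gamma R,\qquad
\int_Dg^2|\nabla\chi|^2L^{-\beta}\leq CR^2(L_s+\delta)^{-\beta}=o(\gamma R),
\]
and so $E(f)\leq(1+o(1))\gamma R$.
On $\Omega\cap\{|x|<\delta\}$ we have $f\sim R$ and $L\sim\ell$ uniformly.
Since the integral $T$ concentrates at $(0,s)$,
\[
M(f)\geq(1+o(1))\,\gamma R^2\int_{-\delta}^{\delta}\ell^{m-\beta-1}\sim\gamma RT.
\]
Thus $M(f)/E(f)\geq(1+o(1))T$.
Equations~(\ref{eq:Rayleigh}) and (\ref{eq:Laplace}) now give $\kappa\sim\kappa_0$. \qed

\section{Proof of Proposition~\ref{prop:unequal}}
\label{sec:unequal}

Theorem~\ref{theo:main} does not depend on this appendix.
We use the following form of the usual subsolution bound for a principal eigenvalue (cf.~\citep{Berestycki1994}).

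\begin{lemma}
\label{lem:sub}
Let $F\in C^2(\overline{D_0})$ satisfy $F\geq1$ on $\del D_0$ and $F(0)<1/2$.
If $\G F\leq\lambda(1-2F)$ wherever $F<1/2$, then $\kappa\leq6\lambda$.
\end{lemma}
\begin{proof}
The function $\psi=\max(1-2F,0)^3$ is $C^2$, nonzero, and compactly supported in $D_0$.
It is a convex function of $F$, so $\G\psi\geq-6\max(1-2F,0)^2\,\G F\geq-6\lambda\psi$.
Testing Eq.~(\ref{eq:qsd}) against $\psi$ gives $\kappa\int p\psi=-\int p\,\G\psi\leq6\lambda\int p\psi$.
\end{proof}

\subsection{The leading exponent}

Define $\Phi(x)$ and $G(x)$, up to constants, by $\Phi'=\max(\ell',0)/\ell$ and $G'(x)=\beta\int_a^xe^{\beta[\Phi(x)-\Phi(x')]}dx'$.
Then $0\leq G'\leq C\beta c^\beta$ and
\[
\G G=(L\Phi'-\ell')G'+L\geq\min_{\overline D}L>0.
\]
Dynkin's formula bounds the mean exit time from any starting point by $C\beta c^\beta$.
Hence $1/\kappa\leq C\beta c^\beta$.

For the other direction, fix $0<\alpha<1$ and $L_*<L_0<L_1<L_s$, and let $F=(L/L_1)^{\alpha\beta}$.
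Because $h_i^*\leq h_e^*$,
\[
\G F\leq\frac{\alpha F}{L}\left[C-(1-\alpha)\beta|\nabla L|^2\right].
\]
The set $\{L_0\leq L\leq L_1\}\cap\overline{D_0}$ contains no critical point, so $\G F\leq0$ there for large $\beta$.
Where $L\leq L_0$, both $F$ and $\G F$ are at most $C(L_0/L_1)^{\alpha\beta}$.
Lemma~\ref{lem:sub} gives $\kappa\leq C(L_0/L_1)^{\alpha\beta}$.
Letting $\alpha\to1$, $L_0\to L_*$, and $L_1\to L_s$ after $\beta\to\infty$ proves (i).

\subsection{The counterexample}

In Eq.~(\ref{eq:example}), put $k=n-1$ and $r=3/5$.
Then $\ell'=x(1-x)$, $s=1$, $h_e^*=|h_e^s|=1$, and $L_s=\Lambda+1/6$.
On the walls $L\geq\Lambda+1/3$, so both assumptions hold.
Moreover,
\[
\G=-\nabla L\cdot\nabla+\frac{L}{\beta}(\del_x^2+r\Delta_y),\qquad \G V=-2rV+\frac{r^2kL}{\beta}.
\]
We apply Lemma~\ref{lem:sub} to $F=F_1+F_2$, where $F_1$ handles the face $x=1$ and $F_2$ handles the walls.

\textbf{An escape coordinate}:
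Let $q=V/(3\Lambda)$ and $\xi=x+(1-x)q$, so that $1-\xi=(1-x)(1-q)$.
For a function $G$ of one variable, $\G[G(\xi)]=G'(\xi)\,\G\xi+G''(\xi)\,\Gamma$, where
\begin{align*}
\G\xi&=(1-x)\left[-x(1-q)-2rq+\frac{r^2kL}{3\Lambda\beta}\right],\\
\Gamma&=\frac{L}{\beta}\left[(1-q)^2+\frac{2r^2(1-x)^2q}{3\Lambda}\right]=\frac{L}{\beta}\left[1-2q+O(q/\Lambda)\right].
\end{align*}
In this paragraph, the $O$-terms are uniform on $D_0$, with absolute constants.
We have $\ell'(\xi)=\xi(1-x)(1-q)$ and $L/\ell(\xi)=1+3q+O(q/\Lambda)$.
Thus $\beta\Gamma\ell'(\xi)/\ell(\xi)=(1-x)[\xi+O(q/\Lambda)]$, and
\[
\G\xi+\beta\Gamma\,\frac{\ell'(\xi)}{\ell(\xi)}
=(1-x)\,q\left[1-2r+O(1/\Lambda)\right]+\Gamma\,\frac{r^2k(1-\xi)}{3\Lambda}\left[1+O(1/\Lambda)\right].
\]
Now $1-2r<0$ and $r^2/3<1/8$.
We can therefore fix $\Lambda\geq10$, independently of $k$ and $\beta$, so that on $D_0$
\begin{equation}
\G\xi\leq-\Gamma\left[\beta\,\frac{\ell'(\xi)}{\ell(\xi)}-\frac{k(1-\xi)}{8\Lambda}\right],\qquad 1\leq\beta\Gamma\leq2\Lambda.
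\label{eq:drift}
\end{equation}
From now on, $C$ is independent of $k$ and $\beta$, while $C_k$ may depend on $k$.

\textbf{The face $x=1$}:
Define
\[
K(\xi)=\int_0^\xi\left[1+\frac{k(1-\xi')}{8\Lambda}\right]d\xi',\qquad
G(\xi)=\int_0^\xi\zeta(\sqrt{\beta}\,\xi')\left[\frac{\ell(\xi')}{\Lambda}\right]^\beta e^{-K(\xi')}\,d\xi',
\]
where $\zeta$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
The term of $G''$ that contains $\zeta'$ is supported in $0\leq\xi\leq\beta^{-1/2}$, where it is at most $C\sqrt\beta$.
Equation~(\ref{eq:drift}) then gives
\[
\G[G(\xi)]\leq C\beta^{-1/2}-G'(\xi)/\beta.
\]
Put $A=e^{K(1)}=e^{1+k/(16\Lambda)}$.
Since $\zeta$ and $\ell$ are nondecreasing on the range of integration, $G\leq AG'$ for $0\leq\xi\leq1$; both sides vanish for $\xi\leq0$.
Integrating over $[1-\beta^{-1/2},1]$ gives $G(1)\geq c^\beta/(CA\sqrt\beta)$.
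So $F_1=G(\xi)/G(1)$ is nonnegative, vanishes at the origin, equals $1$ on $x=1$, and satisfies
\begin{equation}
\G F_1\leq CAc^{-\beta}-\frac{F_1}{A\beta}.
\label{eq:F1}
\end{equation}

\textbf{The walls}:
Let $Q=\max(-x,0)^3/3+V$, $\sigma=2/(3\Lambda)$, and $F_2=e^{\sigma\beta(Q-1/3)}$.
Then $F_2\geq1$ on the walls.
On $D_0$ we have $\sigma L\leq3/4$, and $\nabla L\cdot\nabla Q$ is at least as large as each of $Q$ and $(\del_xQ)^2+r|\nabla_yQ|^2$.
Hence $\G F_2\leq(C_k-\sigma\beta Q/4)F_2$.
It follows that $\G F_2+F_2$ can be positive only where $\beta Q$ is bounded, and so
\begin{equation}
\G F_2+F_2\leq C_ke^{-\sigma\beta/3}=o(c^{-\beta}),
\label{eq:F2}
\end{equation}
because $\sigma/3>1/(6\Lambda)\geq\log c$.

\textbf{The rate}:
Since $\log c\geq5/(32\Lambda)$, we have $A\leq e\,c^{2k/5}$.
For fixed $k$ and large $\beta$, adding Eqs.~(\ref{eq:F1}) and (\ref{eq:F2}) gives
\[
\G F\leq\lambda-\frac{F}{A\beta}\leq\lambda(1-2F),\qquad\lambda=Cc^{2k/5-\beta}.
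\]
Also $F\geq1$ on $\del D_0$ and $F(0)\to0$.
Lemma~\ref{lem:sub} yields $\kappa\leq Cc^{2k/5-\beta}$, whereas $\kappa_0=c^{(k-1)/2-\beta}/(2\pi)$.
This proves (ii). \qed

\medskip
By Dynkin's formula, the same $F$ shows that the mean time to leave the valley is at least $(1-o(1))/\lambda$, uniformly over starting points near $\theta^*$.
The failure therefore does not depend on which distribution concentrated near $\theta^*$ is taken as quasi-stationary.

\section{Other forms of the separation assumption}
\label{sec:other}

In this appendix the outliers are equal.

\textbf{Separation only in the valley}:
Suppose that $L=\ell+V$ is known only for $x\leq s$, where $\ell=L(\cdot,0)$.
Taylor's formula in $x$ gives $L_-\leq L\leq L_+$, where $L_\pm=\ell_\pm+V$ and $\ell_\pm=\ell\pm C\max(x-s,0)^3$.
The functions $\ell_\pm$ are $C^2$ and agree with $\ell$ to second order at $s$.
Take $b$ so close to $s$ that $L_\pm$ satisfy Assumption~\ref{ass:MPEP} and $\ell_-(b)>L_*$.

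In the upper bound of Appendix~\ref{sec:proof}, replace $L$ by $L_+$ in $E$ and by $L_-$ in $M$, and build the tube from $\ell_+$.
The ratio $L_+(x',y)/L_-(x,y)$ with $x\leq x'$ is still maximal only at $(0,s)$.
The region $x>s$, the only place where $L_-\neq L_+$, thus contributes $o(T)E(f)$ to $M(f)$ by the straight-line estimate.
On $x\leq s$, the bound for the separated loss $L_+$ applies.
In the lower bound, use the trial function for $L_-$: this loss overestimates $E$, and $M$ is only evaluated near $\theta^*$.
Theorem~\ref{theo:main} therefore remains valid.

\textbf{Separation of $\log L$}:
The derivation in \citep{Mori2022} passes from a diagonal Hessian of $L$ to a diagonal Hessian of $\log L$.
For $n\geq2$ these properties are incompatible, as the proof of Proposition~\ref{prop:current} shows.
Assuming the second in place of the first does not rescue Eq.~(\ref{eq:kappa0}).

Indeed, let $L=\ell(x)e^{V(y)}$ with $V(0)=0$, and keep Assumption~\ref{ass:MPEP}.
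The weight $L^{-\beta}$ now factorizes along straight lines, so Eq.~(\ref{eq:Hardy}) gives $M(f)\leq T[\ell^{-\beta}]E(f)$.
The trial function of Appendix~\ref{sec:proof}, with $m=0$ and $\gamma=\int_Ye^{-\beta V}$, attains this bound asymptotically.
The rate is then given by Eq.~(\ref{eq:kappa0}) with $n$ replaced by $1$, whatever the dimension.

\end{document}
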